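# Dynamical paths in quadratic landscapes at positive temperature via stochastic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Louis-Sarrola, Ros and Urbani solved the problem of escaping, within a horizon $\hat T$, from a minimum of a quadratic Gaussian landscape on the sphere in $\mathbb R^N$. Their solution sends the temperature $T$ to zero first. We keep $T$ fixed. In the marginal landscape, for every $0<T<1$ and all diverging horizons with $\log\hat T\ll N^{1/3}$, we prove that the leading cost of reaching the overlap $\sqrt{1-T}\cos\vartheta$, with $0<\vartheta<\pi$, is $1-T$ times the weak-noise cost of reaching $\cos\vartheta$. If also $\hat T=O(N^{2/3})$, the conditioned overlap follows the weak-noise instanton, contracted by $\sqrt{1-T}$. The crossover at $\hat T\sim N^{2/3}$ is thus determined throughout the spin-glass phase. In the non-marginal landscape, at every temperature in the ordered phase and for overlaps strictly between the two equilibrium values, we prove that the rate converges to its equilibrium value exponentially fast in $\hat T$.

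---

A barrier that grows with the dimension is crossed only after a very long wait. One way to study the crossing is to condition the dynamics to perform it within a prescribed time [2, 3]. One must then decide whether the conditioned paths resemble the spontaneous ones.

Louis-Sarrola, Ros and Urbani [1] examined this question for quadratic landscapes. They reduced the weak-noise control problem to the motion of a single angle. With a spectral gap of order one, their instantons approach the equilibrium ones exponentially fast in $\hat T$. In a marginal landscape, the approach requires $\hat T\gg N^{2/3}$. Positive temperature is left open in [1]. It is not a small perturbation, because thermal fluctuations carry a finite fraction of the norm and the configuration stays far from every low-dimensional great circle.

Several other aspects of the model are understood. Its statics were solved in [4] and its mean-field relaxation in [5, 6]. Relaxation at times of order $N^{2/3}$ is studied in [7, 8], barriers of order $N^{1/3}$ appear in [9], and equilibrium instantons in [10]. The closest rigorous work is that of Gheissari, Grant and Yu [11], who found the exponential rate of the mixing time in the presence of a sufficiently strong spike.

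Here we study the finite-horizon problem at positive temperature. Our main theorem concerns deterministic couplings. Under a Ginzburg-type condition, it shows that the whole leading effect of temperature is to shrink the sphere on which the instanton moves. The condition holds in the marginal Gaussian landscape on long horizons, even when $T$ tends to the critical temperature at a suitable rate. The non-marginal landscape is treated by a separate argument.

**Rare paths at positive temperature.** Let $H(\boldsymbol\sigma)=-\frac12\boldsymbol\sigma^{\mathsf T}J\boldsymbol\sigma$ on $S^{N-1}(\sqrt N)$, with $N\ge2$. The real symmetric matrix $J$ has eigenvalues $\lambda_1\le\dots\le\lambda_N$. Set $a_i=\lambda_N-\lambda_{N+1-i}$, so that $a_1=0$ and $\delta:=a_2$ is the spectral gap. We write $x=\boldsymbol\sigma/\sqrt N$ in the corresponding eigenbasis $e_1,\dots,e_N$, and put $A=\mathrm{diag}(a_i)$. Langevin dynamics at temperature $T$ has generator

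$$
\mathcal L=\varepsilon\nabla^2-\nabla U\cdot\nabla,\qquad U(x)=\tfrac12x\cdot Ax,\qquad \varepsilon=T/N, \tag{1}
$$

where $\nabla$ and $\nabla^2$ are the gradient and the Laplacian of the unit sphere.

As in [1], the dynamics starts at the minimum $e_1$, so the overlap with the initial state is $C(t)=x_1(t)$. We study

$$
Z(q,\hat T)=P(\mathcal E),\qquad \mathcal E=\{C(\hat T)\le q\}, \tag{2}
$$

where $P$ refers to the thermal noise at fixed $J$.

**The reduced control problem.** For $\Delta\ge0$ and $0<\vartheta<\pi$, the one-dimensional problem of [1] is

$$
S_\Delta(\vartheta)=\min_{\Theta(0)=0,\ \Theta(1)=\vartheta}\ \frac12\int_0^1\Big(\dot\Theta+\frac\Delta2\sin2\Theta\Big)^2ds .
$$

Let $p(\Theta)=(u+\frac{\Delta^2}4\sin^22\Theta)^{1/2}$, where $u>0$ is fixed by $\int_0^\vartheta d\Theta/p=1$. The minimizer $\Theta_\Delta$ solves $\dot\Theta=p(\Theta)$, and

$$
S_\Delta(\vartheta)=\int_0^\vartheta p(\Theta)\,d\Theta+\frac\Delta2\sin^2\vartheta-\frac u2 . \tag{3}
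$$

The two extreme cases are

$$
\Theta_0(s)=s\vartheta,\qquad S_0(\vartheta)=\frac{\vartheta^2}2,\qquad \lim_{\Delta\to\infty}\frac{S_\Delta(\vartheta)}\Delta=\sin^2\min\Big(\vartheta,\frac\pi2\Big). \tag{4}
$$

**Solution of the stochastic problem.** Define

$$
\Delta=\delta\hat T,\qquad \gamma=\delta+\frac1{\hat T},\qquad m^2=1-\frac TN\sum_{i=1}^N\frac1{a_i+\gamma},\qquad n=\frac{Nm^2\gamma}T .
$$

The transition takes place on the time scale $1/\gamma$. The quantity $m^2$ is the squared norm left over once the faster modes have thermalized, and $n$ is the order of magnitude of the cost.

**Theorem 1.** *Consider any sequence of deterministic data $(N,J,T,\hat T,q)$ such that $m^2>0$, $q/m\to\cos\vartheta$ with $0<\vartheta<\pi$, and*

$$
\sum_{i=1}^N\frac{\gamma^2}{(a_i+\gamma)^2}+\log\Big(2+\frac{\hat Ta_N}{m^2}\Big)=o(n). \tag{5}
$$

*(i) The cost. One has*

$$
-\log Z(q,\hat T)=(1+o(1))\,\frac{Nm^2}{2T\hat T}\,S_\Delta(\vartheta). \tag{6}
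$$

*(ii) The kinetics. Suppose that $\Delta$ stays bounded, and fix $s_0\in(0,1)$. Then, in probability under $P(\cdot\mid\mathcal E)$,*

$$
\sup_{s_0\le s\le1}\Big|\frac{C(s\hat T)}m-\cos\Theta_\Delta(s)\Big|\to0 .
$$

*(iii) The geometry. If moreover $N\ge3$ and $\liminf\hat T(a_3-a_2)>0$, then in the same sense*

$$
\int_{s_0}^1\Big|\frac{|x_2(s\hat T)|}m-\sin\Theta_\Delta(s)\Big|\,ds\to0 .
$$

The sum in (5) is a weighted count of the modes that fail to relax during the transition. Condition (5) asks that this count be negligible compared with the cost.

At fixed $N,J,\hat T$, the condition holds as $T\to0$, and $m\to1$. This special case is the solution of [1]. There, the great circle is selected by numerical iteration and by comparison within a family of arcs. Theorem 1 shows that it is optimal among all paths.

**Quadratic Gaussian landscapes.** Now let $J=W+J_0\mathbf 1\mathbf 1^{\mathsf T}/N$, where $W$ is a GOE matrix with off-diagonal variance $1/N$ and $J_0\ge0$ is fixed. For $J_0\le1$ the landscape is marginal, and $N^{2/3}\delta$ converges in law to an almost surely positive variable $g$ [15].

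**Theorem 2.** *Fix $J_0\in[0,1]$, $\vartheta\in(0,\pi)$ and $c>0$. Let $T$ and $\hat T$ depend on $N\to\infty$ in such a way that*

$$
0<T\le1-N^{-1/3+c},\qquad (1-T)^2\hat T\to\infty,\qquad \log\hat T=o\big((1-T)N^{1/3}/T\big).
$$

*Put $q=\sqrt{1-T}\cos\vartheta$. Then, in probability over $J$,*

$$
-\log Z(q,\hat T)=(1+o(1))\,\frac{N(1-T)}{2T\hat T}\,S_{\delta\hat T}(\vartheta). \tag{7}
$$

*With $m$ replaced by $\sqrt{1-T}$, and again in probability over $J$, conclusion (ii) holds if $\hat T=O(N^{2/3})$, and conclusion (iii) holds if $\hat T/N^{2/3}\to r\in(0,\infty)$.*

**Mean-field instantons and beyond.** Fix $T\in(0,1)$ and write $q_+=\max(q,0)$. By (4), formula (7) contains three regimes:

$$
-\log Z\simeq
\begin{cases}
\dfrac{N(1-T)}{4T\hat T}\,\vartheta^2, & 1\ll\hat T\ll N^{2/3},\\[2mm]
N^{1/3}\,\dfrac{1-T}{2Tr}\,S_{rg}(\vartheta)\quad\text{(in law)}, & \hat T=rN^{2/3},\\[2mm]
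\dfrac{N\delta}{2T}\,(1-T-q_+^2), & \hat T\gg N^{2/3},\ \log\hat T\ll N^{1/3}.
\end{cases}
$$

In the first regime $\hat T$ may diverge arbitrarily slowly, so this regime describes taking $N\to\infty$ before $\hat T\to\infty$. The conditioned overlap is $\sqrt{1-T}\cos(s\vartheta)$, a uniform rotation, and the cost keeps growing beyond the equator. In the third regime only the ascent has a cost, as for an equilibrium instanton.

In this sense, the non-commutation found in [1] persists at every $T<1$. The crossover depends on the disorder only through the first gap, although all $N$ modes are thermally excited.

**Non-marginal landscapes.** For $J_0>1$ and fixed $T$, the gap is of order one and (5) fails. For $T<J_0$, the Gibbs measure concentrates near $x_1=\pm m_*$, where $m_*=\sqrt{1-T/J_0}$. Its rate function is the Franz–Parisi potential [12] relative to the ground state:

$$
v_{\rm FP}(q)=\frac12\int_{1/J_0}^{(1-q^2)/T}\Big(J_0+\frac1{J_0}-\bar b-\frac1{\bar b}\Big)\,db,\qquad \bar b=\min(b,1). \tag{8}
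$$

**Theorem 3.** *Fix $J_0>1$, $0<T<J_0$ and $|q|<m_*$. There are $c_1,c_2>0$ such that, for all horizons $\hat T=\hat T_N\ge c_1$ with $\log\hat T=o(N)$,*

$$
v_{\rm FP}(q_+)-o(1)\le-\frac1N\log Z(q,\hat T)\le v_{\rm FP}(q_+)+c_1e^{-c_2\hat T}+o(1).
$$

*The terms $o(1)$ tend to zero in probability over $J$ as $N\to\infty$.*

As $T\to0$, $2Tv_{\rm FP}(q)$ tends to $(J_0+J_0^{-1}-2)(1-q^2)$, the potential of [1]. The value $v_{\rm FP}(0)$ is the mixing-time exponent obtained in [11] for sufficiently strong spikes. Theorem 3 applies to every $J_0>1$ and includes horizons independent of $N$.

**Discussion.** The contrast between marginal and non-marginal landscapes is a property of the whole low-temperature phase. In the marginal case it comes with an explicit solution, because the transition is slower than almost all the modes. These modes fix the radius $m$, and changing that radius costs more than the transition itself.

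Our results concern the leading order of $\log Z$. We do not obtain the exact rate when both $T$ and $\hat T$ are fixed, and we do not treat the critical window $1-T\sim N^{-1/3}$. For $\Delta\to\infty$, and in Theorem 3, we determine the cost but do not prove convergence of the conditioned paths.

---

## End Matter: Reduction to the slow modes

We work in the setting of Theorem 1. The change of time unit $(A,\varepsilon,\hat T)\to(A/\gamma,\varepsilon/\gamma,\gamma\hat T)$ preserves $m$, $n$, $\Delta$ and (5). We may therefore assume $\gamma=1$, so that

$$
\hat T=1+\Delta,\qquad \delta=\Delta/(1+\Delta),\qquad n=m^2/\varepsilon .
$$

Condition (5) gives $n\to\infty$ and $\log\hat T=o(n)$.

Fix $0<\eta\le10^{-2}$ and set $h=200/\eta^2$. Limits along the sequence are taken at fixed $\eta$, and constants in $O(\cdot)$ do not depend on $\eta$. Call a mode *slow* if $a_i\le h$, and let $K\ge2$ be the number of slow modes. A subscript ${\rm s}$ denotes projection on these modes. For $|z|\le3h/4$, condition (5) gives

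$$
K=o(n),\qquad \varepsilon\sum_{i>K}\frac1{(a_i+z)^2}=o(m^2),\qquad \varepsilon\sum_{i>K}\frac1{a_i+z}=1-m^2+o(m^2). \tag{9}
$$

For the last relation, subtract $1-m^2=\varepsilon\sum_i(a_i+1)^{-1}$. The difference is at most an $h$-dependent multiple of $\varepsilon\sum_i(a_i+1)^{-2}$.

**Lifting the dynamics.** Let $B$ be a Brownian motion in $\mathbb R^N$, and solve

$$
d\psi=-A\psi\,dt+\sqrt{2\varepsilon}\,|\psi|\,dB,\qquad\psi(0)=e_1. \tag{10}
$$

The process $\log|\psi|$ has bounded coefficients, so $\psi$ never vanishes. On functions homogeneous of degree zero, the generator of (10) acts as (1). Hence $x=\psi/|\psi|$ is the Langevin dynamics. This is a finite-$N$ form of the linearization used in [5].

We now rescale $\psi$ so that its slow part has norm close to one. Define

$$
y=\frac{\psi_{\rm s}}{|\psi_{\rm s}|},\qquad \phi=e^{\int_0^t\mu}\,\psi,\qquad \zeta=\log|\phi_{\rm s}|,\qquad \mu=2U(y)-h\zeta .
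$$

The last relation is a linear differential equation for $\int_0^t\mu$, solvable as long as $\psi_{\rm s}\neq0$. Put

$$
\Gamma=|\phi|^2,\qquad \Lambda=m^2\Gamma e^{-2\zeta}=m^2/|x_{\rm s}|^2 .
$$

For smooth $f$ on $S^{K-1}$, Itô's formula gives

$$
\begin{aligned}
d\phi_i&=(\mu-a_i)\phi_i\,dt+\sqrt{2\varepsilon\Gamma}\,dB_i,\\
d\zeta&=\big[-h\zeta+(K-2)\Lambda/n\big]dt+\sqrt{2\Lambda/n}\;y\cdot dB_{\rm s},\\
df(y)&=\big[(\Lambda/n)\nabla^2f-\nabla U\cdot\nabla f\big]dt+\sqrt{2\Lambda/n}\;\nabla f\cdot dB_{\rm s}.
\end{aligned}\tag{11}
$$

Here and in Sec. A, derivatives are taken on $S^{K-1}$. The fast modes act on $y$ only through the factor $\Lambda$ in its temperature.

**Rigidity of the radius.** Introduce the barriers

$$
\Gamma_+=\frac{1+4\eta}{m^2},\qquad \Gamma_-(t)=\frac{1-4\eta}{m^2}\min(1,ht).
$$

Let $t_B$ be the first time at which $|\zeta|\ge\eta$ or $\Gamma\notin(\Gamma_-(t),\Gamma_+)$. Let $t_U$ be the first time at which $U(y)\ge10$, and set $t_*=\min(t_B,t_U,\hat T)$. Up to time $t_*$, the norm $|x_{\rm s}|$ is bounded below, and

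$$
|\mu|\le h/2,\qquad \Lambda\le1+7\eta,\qquad \Lambda\ge1-6\eta\ \text{ for }t\ge1/h. \tag{12}
$$

**Lemma 1.** *Far enough along the sequence, $P(t_*=t_B)\le e^{-12n}$.*

*Proof. Step 1: the slow norm.* Take $\alpha=\eta hn/8$. Before $t_*$, the drift of $e^{\pm\alpha\zeta}$ is at most

$$
\alpha e^{\pm\alpha\zeta}\big[\mp h\zeta+\eta h/4+o(1)\big].
$$

This is negative when $\pm\zeta\ge\eta/2$, and at most $2\alpha\eta h\,e^{\alpha\eta/2}$ otherwise. Therefore

$$
P\big(|\zeta(t_*)|\ge\eta\big)\le2e^{-\alpha\eta}\big(1+2\alpha\eta h\hat Te^{\alpha\eta/2}\big)=e^{-25n/2+o(n)}.
$$

*Step 2: the fast norm.* Let $Q=\sum_{i>K}\phi_i^2$ and

$$
b_i^\pm=a_i\mp\tfrac34h,\qquad k_\pm(t)=2\varepsilon\sum_{i>K}e^{-2b_i^\pm t}.
$$

We claim that, outside an event of probability $e^{-13n}$, both signs satisfy

$$
\pm\Big[Q(t)-\int_0^tk_\pm(t-s)\Gamma(s)\,ds\Big]\le\frac\eta2\qquad\text{for all }t\le t_*. \tag{13}
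$$

This is trivial if $K=N$. Otherwise fix a sign and a time $t'$. For $t\le\min(t',t_*)$, put $w_i=e^{-2b_i^\pm(t'-t)}\le1$ and

$$
D_t^{t'}=\sum_{i>K}w_i\phi_i(t)^2-\int_0^tk_\pm(t'-s)\Gamma(s)\,ds .
$$

This process starts at zero. By (11) and (12), the drift of $\pm D^{t'}$ is

$$
\big(\pm2\mu-\tfrac32h\big)\sum_{i>K}w_i\phi_i^2\le-\frac h2\sum_{i>K}w_i\phi_i^2 .
$$

Its quadratic variation grows at rate $8\varepsilon\Gamma\sum w_i^2\phi_i^2\le(16/n)\sum w_i\phi_i^2$. Hence $\exp(\pm hnD^{t'}/16)$ is a supermartingale, and

$$
P\big(\sup_t\pm D_t^{t'}\ge\eta/4\big)\le e^{-\eta hn/64}\le e^{-300n}.
$$

Apply this bound to all $t'\le\hat T+\rho$ in a grid of mesh $\rho=\eta m^2/(60a_N)$. By (5), the grid has $e^{o(n)}$ points. We have $b_i^\pm\le2a_N$, and $\int_0^\infty k_\pm\le2$ by (9). Thus, for $0\le t'-t\le\rho$,

$$
|D_t^{t'}-D_t^t|\le4a_N\rho\cdot3\Gamma_+\le\eta/4 .
$$

This proves (13).

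*Step 3: the barriers are not reached.* By (9),

$$
\int_0^\infty k_\pm(t)\,dt=1-m^2+o(m^2),\qquad \int_0^\infty t\,k_\pm(t)\,dt=o(m^2).
$$

Since $\Gamma=e^{2\zeta}+Q$, the upper inequality in (13) gives, for $t\le t_*$,

$$
\Gamma(t)\le e^{2\eta}+\Gamma_+-(1+4\eta)+\eta/2+o(1)<\Gamma_+ .
$$

Extend $\Gamma_-$ by zero to negative times. It is $h/m^2$-Lipschitz, so its convolution with $k_-$ is at least $(1-m^2)\Gamma_-(t)-o(1)$, uniformly in $t$. The lower inequality in (13) then gives

$$
\Gamma(t)\ge e^{-2\eta}+\Gamma_-(t)-(1-4\eta)-\eta/2-o(1)>\Gamma_-(t).
$$

Outside the exceptional events of Steps 1 and 2, we therefore have $t_B>t_*$. ∎

---

# Supplemental Material

## A. Solution of the stochastic problem

This section proves Theorem 1. We use the classical pair of tools: a change of drift for the lower bound on $Z$, and a Hamilton–Jacobi inequality for the upper bound [13, 14]. Lemma 1 and the bound $K=o(n)$ make them effective in growing dimension.

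### A.1 The one-dimensional action

Formula (3) and the form of the minimizer follow from the identity

$$
\big(\dot\Theta+\tfrac\Delta2\sin2\Theta\big)^2=(\dot\Theta-p)^2+(2p+\Delta\sin2\Theta)\dot\Theta-u .
$$

In particular, $S_\Delta(\vartheta)$ is continuous in $(\Delta,\vartheta)$. It is positive, because a path of zero action stays at $0$.

For the limit in (4), write $S_\Delta/\Delta$ as the minimum of $\frac12\int_0^\Delta(\dot\theta+\sin\theta\cos\theta)^2dt$. The lower bound follows by applying $(a+b)^2\ge4ab$ until $\theta$ reaches $\min(\vartheta,\pi/2)$. For the upper bound, first wait at $0$. Then move at unit speed in small neighbourhoods of $0$ and $\pi/2$, and at speed $|\sin\theta\cos\theta|$ elsewhere.

In the units $\gamma=1$, claim (6) reads $-\log Z=(1+o(1))n\mathcal S$, where

$$
\mathcal S=\frac{S_\Delta(\vartheta)}{2\hat T}=\min_{\theta(0)=0,\ \theta(\hat T)=\vartheta}\frac14\int_0^{\hat T}(\dot\theta+\delta\sin\theta\cos\theta)^2dt .
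$$

Moving at constant speed during the last unit of time shows that $\mathcal S\le\frac14(\pi+\frac12)^2<3.5$. Passing to a subsequence, we assume $\hat T\to\hat T_\infty\in[1,\infty]$. Then $\delta$ converges and $\mathcal S\to\mathcal S_\infty>0$.

Write $\theta=\arccos y_1$ and $\mathcal G=\{\min(t_B,t_U)>\hat T\}$. Since $C/m=\Lambda^{-1/2}\cos\theta$, (12) gives

$$
\theta(\hat T)\ge\vartheta-O(\eta)\qquad\text{on }\mathcal E\cap\mathcal G. \tag{14}
$$

On $S^{K-1}$ we have

$$
U\ge\frac\delta2\sin^2\theta,\qquad|\nabla^2U|\le Kh,\qquad|\nabla U|^2=\sum_ia_i^2y_i^2-4U^2=\sum_{i<j}(a_i-a_j)^2y_i^2y_j^2 . \tag{15}
$$

### A.2 Upper bound on long horizons

Suppose $\hat T_\infty=\infty$. Then $\delta\to1$ and $\mathcal S_\infty=\frac12\sin^2\min(\vartheta,\pi/2)$. Set $\beta=1-8\eta$, so that $\beta\Lambda\le1-\eta$ before $t_*$. The drift of $e^{\beta nU(y)}$ is then at most

$$
\beta e^{\beta nU}\big[2Kh-\eta n|\nabla U|^2\big].
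$$

Fix $0<\ell'<\ell<\frac12$. By (15), $|\nabla U|^2\ge2U(\delta-2U)$, so the drift is eventually negative on $\{\ell'\le U\le\ell\}$. On $\{U\le\ell'\}$ it is at most $2Khe^{n\ell'}$. Stop the process when $U$ reaches $\ell$, and use $\log\hat T=o(n)$. Since $\ell'$ is arbitrary, we obtain

$$
P\Big(\sup_{t\le t_*}U(y(t))\ge\ell\Big)\le e^{-\beta n\ell+o(n)}. \tag{16}
$$

If $\mathcal E$ occurs and $t_*\ne t_B$, then either $t_*=t_U$ or $\mathcal G$ holds. In both cases $U(y)$ reaches $\mathcal S_\infty-O(\eta)$, by (14), (15) and continuity of $\theta$. Lemma 1 and (16) give $Z\le e^{-n(\mathcal S_\infty-O(\eta))}$.

### A.3 Lower bound on all horizons

By Sec. A.1, there is a smooth path $\theta^\circ$ of fixed duration $t_1<\hat T_\infty$, from $0$ to some $\vartheta'\in(\vartheta,\pi)$, whose limiting action $\mathcal S^\circ<4$ is arbitrarily close to $\mathcal S_\infty$. Run it during $[\hat T-t_1,\hat T]$, with $\theta^\circ=0$ earlier. Set

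$$
y^\circ=\cos\theta^\circ e_1+\sin\theta^\circ e_2,\qquad \boldsymbol\pi=\dot y^\circ+\nabla U(y^\circ).
$$

Then $\frac14\int|\boldsymbol\pi|^2dt\to\mathcal S^\circ$. Take $\eta$ small enough that $1/h<\hat T_\infty-t_1$ and $\cos\vartheta'+7\eta<\cos\vartheta$.

Let $\Pi_y$ be the projection on the tangent space at $y$. Define $P^\circ$ by giving $B_{\rm s}$ the drift $\xi=\sqrt{n/(2\Lambda)}\,\Pi_y\boldsymbol\pi$ until time $t_*$. By (12),

$$
\frac12\int_0^{t_*}|\xi|^2dt\le n\,\frac{\mathcal S^\circ+o(1)}{1-6\eta}\le5n . \tag{17}
$$

Hence $\mathbb E(dP^\circ/dP)^2\le e^{10n}$. Lemma 1 and the Cauchy–Schwarz inequality give $P^\circ(t_*=t_B)\to0$.

Under $P^\circ$, as an equation in $\mathbb R^K$,

$$
dy=\big[-Ay+2U(y)y+\Pi_y\boldsymbol\pi-(K-1)(\Lambda/n)y\big]dt+\sqrt{2\Lambda/n}\,\Pi_y\,dB^\circ .
$$

On time intervals of bounded length, the last drift term and the mean square of the supremum of the martingale are $O(K/n)=o(1)$. The other drift terms are Lipschitz on the unit ball, uniformly along the sequence.

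Gronwall's lemma therefore gives $\sup_{t\le t_*}|y-y^\circ|\to0$ in $P^\circ$-probability. When $\hat T_\infty=\infty$, we apply it only on the last interval of length $t_1$. Before that interval the two measures agree, and (16) with arbitrarily small $\ell$ keeps $y$ near $e_1$.

Since $U(y^\circ)\le\frac12$, we get $P^\circ(\mathcal G)\to1$. The choice of $\vartheta'$ and $\eta$ then gives $P^\circ(\mathcal E)\to1$. Finally, $\log(dP^\circ/dP)$ equals the left side of (17) plus a centred $P^\circ$-martingale of variance $O(n)$. Thus

$$
Z\ge\exp\Big(-\frac{n\mathcal S^\circ}{1-6\eta}-o(n)\Big).
$$

Letting $\eta\to0$ and then $\mathcal S^\circ\to\mathcal S_\infty$ yields $Z\ge e^{-n\mathcal S-o(n)}$.

### A.4 Upper bound for bounded $\Delta$

Suppose $\hat T_\infty<\infty$. Since $\Lambda\le2$, the drift of $e^{nU(y)/2}$ is at most $Kh\,e^{nU(y)/2}$. It follows that $P(t_*=t_U)\le e^{-5n+o(n)}$, and hence eventually

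$$
P(\mathcal G^c)\le e^{-4n}. \tag{18}
$$

In the present units, write $p(\theta)=(u+\delta^2\sin^2\theta\cos^2\theta)^{1/2}$, with $\int_0^\vartheta d\theta/p=\hat T$. The constant $u$ has a positive limit.

Choose a smooth $\chi:[0,\pi]\to[0,1]$ that equals one on $[2\sqrt\eta,\pi-2\sqrt\eta]$ and vanishes outside $[\sqrt\eta,\pi-\sqrt\eta]$. Define

$$
V(t,y)=\frac12U(y)+\frac12\int_0^\theta\chi p-\frac{ut}4 .
$$

This function is smooth, $V(0,e_1)=0$, and $\sup|\nabla^2V|=o(n)$ because $K=o(n)$. Keeping only the terms with $i=1$ in (15) gives

$$
|\nabla U|^2\ge\delta^2\sin^2\theta\cos^2\theta+\mathcal D,\qquad \mathcal D=y_1^2\sum_{j=3}^K(a_j^2-\delta^2)y_j^2\ge0 .
$$

Since $|\nabla\theta|=1$, we obtain, on the whole sphere,

$$
\partial_tV-\nabla U\cdot\nabla V+|\nabla V|^2=\tfrac14\big(\chi^2p^2-u-|\nabla U|^2\big)\le-\tfrac14\mathcal D. \tag{19}
$$

Take again $\beta=1-8\eta$. Let $d\tilde P/dP$ be the stochastic exponential of the martingale part of $\beta nV(t,y(t))$, stopped at $t_*$. By (11), (19) and $\beta\Lambda\le1$,

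$$
\log\frac{d\tilde P}{dP}\ge\beta n\Big[V(\hat T,y(\hat T))+\frac14\int_0^{\hat T}\mathcal D\,dt\Big]-o(n)\qquad\text{on }\mathcal G .
$$

The function $\frac\delta4\sin^2\theta+\frac12\int_0^\theta p-\frac14u\hat T$ is increasing in $\theta$ and equals $\mathcal S$ at $\vartheta$. By (14) and (15), $V(\hat T,y(\hat T))\ge\mathcal S-O(\sqrt\eta)$ on $\mathcal E\cap\mathcal G$. Every event $\mathcal B\subset\mathcal E\cap\mathcal G$ therefore satisfies

$$
P(\mathcal B)\le e^{-n(\mathcal S-O(\sqrt\eta))}\ \tilde{\mathbb E}\Big[\mathbf 1_{\mathcal B}\exp\Big(-\frac{\beta n}4\int_0^{\hat T}\mathcal D\,dt\Big)\Big]. \tag{20}
$$

Take $\mathcal B=\mathcal E\cap\mathcal G$, add (18), and let $\eta\to0$. Together with Secs. A.2 and A.3, this proves (i).

### A.5 The optimal path

Under $\tilde P$, the drift $-\nabla U$ in (11) becomes

$$
-\nabla U+2\beta\Lambda\nabla V=(\beta\Lambda-1)\nabla U+\beta\Lambda\chi p\,\nabla\theta .
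$$

We measure progress along the path by $\omega(\theta)=\int_0^\theta\chi/p$. On the support of $\chi$ and before $t_*$, we have $\nabla U\cdot\nabla\theta=2U\cot\theta=O(\eta^{-1/2})$. Also, $|\beta\Lambda-1|$ is at most one, and it is $O(\eta)$ after time $1/h$. Consequently, for $t\le t_*$,

$$
\omega(\theta(t))=\int_0^t\chi(\theta(s))^2ds+O(\sqrt\eta)+M_t, \tag{21}
$$

where $M$ is a $\tilde P$-martingale with quadratic variation $O(1/n)$.

Fix a small $\kappa>0$. The exponential martingale inequality gives $\tilde P(\sup|M|>\kappa)\le2e^{-c\kappa^2n}$, with $c>0$ independent of $\eta$. Choose $\eta$ so that $\sqrt\eta$ is a sufficiently small multiple of $\kappa^2$, and so that $1/h<s_0$. Then (18), (20) and the lower bound on $Z$ show that, with conditional probability tending to one,

$$
\mathcal G\text{ holds},\qquad \sup|M|\le\kappa,\qquad \int_0^{\hat T}\mathcal D\,dt\le\kappa .
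$$

On this event, (14) gives $\omega(\theta(\hat T))\ge\hat T-O(\kappa)$. Equation (21) at time $\hat T$ then forces $\int_0^{\hat T}(1-\chi^2)\,dt=O(\kappa)$. Using (21) again, we get $\int_0^{\theta(t)}d\theta/p=t+O(\kappa)$ for every $t\le\hat T$. Equivalently,

$$
\sup_{0\le s\le1}|\theta(s\hat T)-\Theta_\Delta(s)|=O(\kappa).
$$

Since $x_{\rm s}/m=\Lambda^{-1/2}y$, this and (12) prove (ii).

For (iii), note that $\mathcal D\ge(a_3-a_2)^2y_1^2\sum_{j\ge3}y_j^2$, with $a_3-a_2$ bounded below. The speed of $\Theta_\Delta$ is bounded below, so the times at which $y_1^2\le\sqrt\kappa$ have total length $O(\kappa^{1/4})$. Hence $\int_0^{\hat T}\sum_{j\ge3}y_j^2\,dt=O(\kappa^{1/4})$. The inequality $(|y_2|-\sin\theta)^2\le\sum_{j\ge3}y_j^2$ completes the proof of Theorem 1. ∎

## B. The marginal Gaussian landscape

To prove Theorem 2 we verify (5), using two results from random matrix theory.

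* For fixed $J_0\le1$, the variables $N^{2/3}(\lambda_{N-j}-2)$, $j=0,1,2$, converge jointly in law to almost surely distinct limits [15, Theorem 1.5].
* For each $c>0$, with probability tending to one, the empirical spectral distribution function of $W$ is uniformly within $N^{-1+c/2}$ of that of the semicircle law $\rho_{\rm sc}$ [16, Theorem 2.2]. By interlacing, the same holds for $J$ up to an additional $1/N$.

Write $O_p$ and $o_p$ for bounds in probability over $J$. For nonincreasing $f\ge0$, integration by parts gives

$$
\frac1N\sum_if(a_i)=\int f\big((\lambda_N-\lambda)_+\big)\,\rho_{\rm sc}(d\lambda)+O_p\big(N^{-1+c/2}f(0)\big).
$$

We apply this to $f(a)=(a+\gamma)^{-1}$ and to $f(a)=\gamma(a+\gamma)^{-2}$. In both cases $f(0)\le1/\delta=O_p(N^{2/3})$.

Put $b=2-\lambda$. Since $|\lambda_N-2|=O_p(\gamma)$, the quantity $(\lambda_N-\lambda)_++\gamma$ differs from $b$ by $O_p(\gamma)$ and is comparable to $b+\gamma$. The semicircle density is at most $\sqrt b$, and $\int b^{-1}d\rho_{\rm sc}=1$. Therefore

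$$
\Big|\frac1N\sum_i\frac1{a_i+\gamma}-1\Big|+\frac1N\sum_i\frac\gamma{(a_i+\gamma)^2}=O_p\big(\sqrt\gamma+N^{-1/3+c/2}\big).
$$

Since $\sqrt\gamma\le\hat T^{-1/2}+O_p(N^{-1/3})$, the right side is $o_p(1-T)$. Thus $m^2/(1-T)\to1$, and the sum in (5) is $o_p(n)$.

Moreover $n\ge Nm^2\delta/T$, which is of order $(1-T)N^{1/3}/T\ge N^c$ in probability. The logarithm in (5) is at most $\log\hat T+O_p(\log N)$, so it is also $o_p(n)$.

The first quoted result supplies the extra hypotheses of (ii) and (iii) on the stated horizons. All the hypotheses thus hold uniformly on sets of matrices of probability arbitrarily close to one. Theorem 1 applies to every sequence drawn from these sets, which proves Theorem 2. ∎

## C. Convergence to the static rate

This section proves Theorem 3, in the original time units. For $J_0>1$ one has $\lambda_N\to J_0+J_0^{-1}$, $\lambda_{N-1}\to2$ and $\lambda_1\to-2$ in probability [17], and the empirical spectral law tends to $\rho_{\rm sc}$. By passing to subsequences, it suffices to treat deterministic matrices with these limits.

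We write $P_x$ for the dynamics started at $x$, $\nu$ for the Gibbs measure, $\nu_+=\nu(\cdot\mid x_1>0)$, and $v=v_{\rm FP}$. Constants may depend on $J_0$, $T$ and $q$.

### C.1 Four estimates

**Statics.** Let $J'$ have semicircular limiting spectrum and extreme eigenvalues tending to $\pm2$. By [18, Theorem 6], for $b\ge0$ and the uniform probability $dz$ on the unit sphere,

$$
\frac1N\log\int e^{bNz\cdot J'z/2}dz\to f(b)=\begin{cases}b^2/4,&b\le1,\\ b-\frac12\log b-\frac34,&b\ge1.\end{cases}
$$

The convergence is locally uniform, because the left side is uniformly Lipschitz in $b$. Integrating out $x_2,\dots,x_N$ at $x_1=q$ gives the exponent

$$
\frac{(J_0+J_0^{-1})q^2}{2T}+\frac12\log(1-q^2)+f\Big(\frac{1-q^2}T\Big).
$$

Differentiation in $b=(1-q^2)/T$ shows that this equals a constant minus (8). Hence every interval $I\subset[-1,1]$ of positive length satisfies

$$
\nu(x_1\in I)=e^{-N\inf_Iv+o(N)}. \tag{22}
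$$

The function $v$ vanishes only at $\pm m_*$. It is decreasing and Lipschitz on $[0,m_*]$.

Let $\mathcal H_q(t)$ be the event that $x_1\le q$ at some time in $[0,t]$. For $0<q<m_*$ and $\log(1+t)=o(N)$,

$$
P_{\nu_+}(\mathcal H_q(t))\le e^{-Nv(q)+o(N)}. \tag{23}
$$

To see this, take a smooth $\chi(x_1)\in[0,1]$ that equals one for $|x_1|\le q$ and vanishes for $|x_1|\ge q+\eta$. Itô's formula and stationarity bound the left side by $2\nu(\chi)+2t\,\nu(|\mathcal L\chi|)$. The function $\mathcal L\chi$ is bounded uniformly in $N$. Now apply (22) and let $\eta\to0$.

**Relaxation.** There is $c>0$ with the following property. For fixed $\kappa>0$ and bounded times, uniformly over starting points with $x_1\ge\kappa$,

$$
|x(t)-X(t)|\le O(\kappa^{-1}e^{-ct})+o(1),\qquad X(t)=m_*e_1+\sqrt{2\varepsilon}\int_0^te^{-A(t-s)}dB_\perp . \tag{24}
$$

Here $\perp$ denotes the coordinates $i\ge2$, and $o(1)$ is in probability. The constant in $O(\cdot)$ is independent of $\kappa$ and $t$. In particular, two copies driven by the same noise approach each other.

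To prove (24), start (10) from $\psi(0)=m_*x/x_1$. In this paragraph put $\Gamma=|\psi|^2$ and $k(t)=2\varepsilon\sum_{i\ge2}e^{-2a_it}$. Then $\int_0^\infty k\to T/J_0=1-m_*^2$.

The drift of $\Gamma^2$ is at most $(4T+8\varepsilon)\Gamma^2$, so $\mathbb E\Gamma^2$ is bounded on bounded time intervals. The martingale terms below are therefore $o(1)$ in $L^1$, uniformly on such intervals, and $\psi_1-m_*\to0$ in $L^2$. With $*$ denoting convolution on $[0,t]$, Itô's formula gives

$$
\begin{aligned}
\Gamma(t)-1&=|e^{-At}\psi_\perp(0)|^2-\int_t^\infty k+k*(\Gamma-1)+o(1),\\
|\psi(t)-X(t)|^2&=|e^{-At}\psi_\perp(0)|^2+k*(\sqrt\Gamma-1)^2+o(1).
\end{aligned}
$$

The deterministic terms on the right are at most $\kappa^{-2}e^{-2\delta t}$ in absolute value. Choose $0<c<\lim\delta$ such that $\limsup\int_0^\infty e^{2ct}k(t)\,dt<1$. Iterating the first equation gives

$$
|\Gamma(t)-1|\le O(\kappa^{-2}e^{-2ct})+o(1).
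$$

Since $|x-\psi|^2=(\sqrt\Gamma-1)^2\le|\Gamma-1|$, the second equation gives (24).

**Dependence on the starting point.** Wang's Harnack inequality [19] states the following. If $\mathrm{Ric}+\mathrm{Hess}\,\Psi\ge-R$ on a closed manifold, with $R>0$, then the semigroup $\mathsf P_t$ of $\nabla^2-\nabla\Psi\cdot\nabla$ satisfies

$$
(\mathsf P_tf(x))^\alpha\le\mathsf P_tf^\alpha(x')\,\exp\frac{\alpha R\,d(x,x')^2}{2(\alpha-1)(1-e^{-2Rt})}
$$

for bounded $f\ge0$ and $\alpha>1$.

Apply it with $\Psi=U/\varepsilon$, $R=a_N/\varepsilon$ and $t=\varepsilon$. Let $\mathcal B$ be an event of positive probability that depends only on the path from time $1$ onward, and set $I(x)=-N^{-1}\log P_x(\mathcal B)$. Using $f^\alpha\le f$ for $0\le f\le1$, we get

$$
I(x')\le\alpha I(x)+\frac\alpha{\alpha-1}\,O\big(d(x,x')^2\big).
$$

Optimizing over $\alpha$ gives

$$
\big|\sqrt{I(x)}-\sqrt{I(x')}\big|=O(|x-x'|). \tag{25}
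$$

**Comparison with the ground state.** For $0\le q<q+\eta\le1$ and $x_1>0$,

$$
P_x(\mathcal H_{q+\eta}(t))\ge\tfrac12\eta\,x_1e^{-a_Nt}\,P_{e_1}(\mathcal H_q(t)). \tag{26}
$$

For the proof, let $\Omega$ be an antisymmetric matrix with independent standard Brownian entries above the diagonal. Solve the linear Stratonovich equation

$$
d\Phi=-A\Phi\,dt+\sqrt{2\varepsilon}\,\circ d\Omega\,\Phi,\qquad\Phi_0=\mathrm{Id}.
$$

The squares of the rotation vector fields sum to the spherical Laplacian, so $\Phi_tx/|\Phi_tx|$ has generator (1). Also $e^{-a_Nt}\le|\Phi_tx|\le1$ for unit vectors $x$. Define

$$
F(z)=\mathbb E\max_{s\le t}\big[(q+\eta)|\Phi_sz|-e_1\cdot\Phi_sz\big]_+ .
$$

This function is convex, positively homogeneous, and invariant under $z_\perp\to-z_\perp$. Hence $F(x)\ge F(x_1e_1)=x_1F(e_1)$. Inequality (26) follows from the two bounds

$$
F(x)\le2P_x(\mathcal H_{q+\eta}(t)),\qquad F(e_1)\ge\eta e^{-a_Nt}P_{e_1}(\mathcal H_q(t)).
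$$

### C.2 The cost is at least the static one

By monotonicity of $Z$ and continuity of $v$, it suffices to take $0<q<m_*$. Average (26) over $\nu_+$, apply (23), and let $\eta\to0$. This gives

$$
P_{e_1}(\mathcal H_q(t))\le e^{-Nv(q)+o(N)}\qquad\text{whenever }t=o(N). \tag{27}
$$

To reach longer horizons, let $\mathcal B$ be the event that $x_1\le q$ at some time in $[1,\hat T+1]$. Let $I$ be the corresponding function in (25). For fixed small $\eta$, (23) and Markov's inequality give $\nu_+(I\ge v(q)-\eta)\to1$.

Take a large fixed time $\ell$. Couple a copy started from any $x$ with $x_1\ge q$ to a copy started from $\nu_+$. By (22) and (24), with probability tending to one, the copies are within distance $\eta$ at time $\ell$ and the second lies in the upper hemisphere. The law of the second copy is at most $2\nu$, so it also satisfies $I\ge v(q)-\eta$ with probability tending to one.

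By (25), the first copy therefore lies at time $\ell$ in the set

$$
\mathcal A=\{I\ge v(q)-O(\eta)\},
$$

except with probability at most $\epsilon_N\to0$, uniformly in $x$. Choose integers $j_N=o(N)$ with $\epsilon_N^{\,j_N}\le e^{-Nv(q)}$. If $\mathcal E$ occurs, then one of the following happens.

1. The event $\mathcal H_q(j_N\ell+1)$ occurs. Its probability is bounded by (27).
2. At each of the times $\ell,2\ell,\dots,j_N\ell$, the path has $x_1>q$ and lies outside $\mathcal A$. This has probability at most $\epsilon_N^{\,j_N}$.
3. The path lies in $\mathcal A$ at one of these times and, restarted from the first such time, realizes $\mathcal B$. This has probability at most $e^{-N(v(q)-O(\eta))}$.

Letting $\eta\to0$ proves the first inequality of Theorem 3.

### C.3 Speed of convergence

Fix a large $t$, put $\kappa=e^{-ct/2}$, and let

$$
D=\{\kappa\le x_1\le\max(q,2\kappa)\}.
$$

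By (22), $\nu(D)\ge e^{-Nv(q_+)-o(N)}$. Let $\nu_t$ be the law at time $t$ of the dynamics started from $\nu(\cdot\mid D)$. Reversibility gives

$$
P_z(x(t)\in D)=\nu(D)\,\frac{d\nu_t}{d\nu}(z).
$$

For $z$ drawn from $\nu_t$, the right side is at least $\nu(D)/2$ with probability at least $1/2$.

Now start from any $x$ with $x_1\ge\kappa$. By (24), $x(t)$ can be coupled with such a $z$ so that $|x(t)-z|=O(\kappa)$ with probability tending to one. Inequality (25) and the Markov property give

$$
P_x(x(2t)\in D)\ge\exp\big[-N\big(v(q_+)+O(\kappa)+o(1)\big)\big].
$$

If $q>0$, then $D\subset\{x_1\le q\}$ once $t$ is large.

If $q\le0$, every point of $D$ is within $4\kappa$ of its mirror image under $x_1\to-x_1$. From that image, (24) and symmetry give $x_1(t)\le-m_*+O(\kappa)<q$ with probability tending to one. By (25), the event $x_1(t)\le q$ has probability at least $e^{-N(O(\kappa^2)+o(1))}$ from the original point.

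Set $j=2$ if $q>0$ and $j=3$ otherwise. We have shown that

$$
P_x(x_1(jt)\le q)\ge\exp\big[-N\big(v(q_+)+O(e^{-ct/2})+o(1)\big)\big], \tag{28}
$$

uniformly over $x_1\ge\kappa$ and over bounded ranges of sufficiently large $t$.

Along subsequences on which $\hat T$ is bounded, take $x=e_1$ and $t=\hat T/j$. Along subsequences on which $\hat T\to\infty$, Sec. C.2 shows that $x_1(\hat T-jt)>m_*/2$ with probability tending to one. Apply (28) from that time, and then let $t\to\infty$. This proves the second inequality of Theorem 3, with $c_2=c/6$. ∎
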